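# ON THE SOLVABILITY OF SINGULAR LINEAR BELLMAN EQUATIONS BY SIMULATION

Claude

*Autonomous unpublished manuscript*

We study Poisson's equation $(I-P)h=g-\eta$, the singular linear system of average cost policy evaluation, for an unknown Markov chain on a standard Borel space. We assume only that the costs are bounded and that a square-integrable solution exists. The data are independent simulation runs, started from an invariant distribution, whose shapes are fixed in advance. We show that one transition per run always suffices to drive the residual to zero. Our main result determines when a solution can be recovered. On an uncountable state space, a method that converges for every such problem exists if and only if the runs have unbounded length, or infinitely many of them draw two successors from one state. Otherwise every method fails on some ergodic problem, even in the sense of convergence in measure up to a constant, and even if it is given the invariant distribution and a bound on the solution. The same criterion applies to problems where $I-P$ has closed range, and to convergence in $L^1$ for irreducible chains.

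*AMS subject classifications:* Primary 65C05; secondary 60J05, 62G20, 90C40.

*Keywords and phrases:* Singular system, Poisson's equation, simulation, temporal differences, double sampling, universal consistency.

## 1. Introduction

We are concerned with the linear equation

$$(I-P)h=g-\eta, \tag{1}$$

where $P$ is the transition operator of a Markov chain, $g$ is the expected one-stage cost, and $\eta$ is the average cost. This is the Bellman equation of a fixed policy. It is always singular, since $P$ preserves constants. We assume that it is consistent, and that $P$ and $g$ can be accessed only through simulation. The usual approach is to write $h\approx\Phi x$, to estimate a projected system $Ax=b$ by sample averages $A_k,b_k$, and to apply an iteration such as

$$x_{k+1}=(1-\gamma\delta_k)x_k-\gamma(A_kx_k-b_k), \tag{2}$$

where $\gamma$ is a stepsize and $\delta_k\ge0$ is a stabilization parameter.

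Wang and Bertsekas [WB13] found that simulation affects singular systems in a distinctive way: the residuals may converge to zero while the iterates diverge. For a system of fixed finite dimension they gave two remedies. One may let $\delta_k$ decrease more slowly than the simulation error [WB14], or one may estimate the nullspace and use it to extract a convergent sequence [WB13]. Both remedies use a known rate of convergence of $A_k$ to $A$.

In dynamic programming, however, the projected system only stands in for Eq. (1). On a general state space, a simulation may never visit a state twice, and there is no known rate at which it reveals $P$. It is then unclear whether the gap between residuals and iterates is a defect of particular algorithms or a limitation of the data.

We settle this question for bounded costs, square-integrable solutions, and independent runs of prescribed shapes that start from an invariant distribution.

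(a) *Residuals can always be made to converge.* With one transition per run and a fixed infinite set of features, iteration (2) drives the residual of the original equation (1) to zero. No mixing, ergodicity, or smoothness is needed.

(b) *Iterates in general cannot.* On an uncountable state space, some method converges to a solution for all problems if and only if the runs have unbounded length or branch infinitely often. With unbranched runs of bounded length, no choice of features, stabilization, or extraction procedure works for all problems.

The failure in (b) occurs on a single fixed problem, as the number of runs tends to infinity, with states and costs observed exactly. It is caused by singularity. For a discount factor $\alpha<1$, the error is at most $(1-\alpha)^{-1}$ times the residual, so the distinction between (a) and (b) does not arise.

The proof of (b) rests on a deterministic periodic motion which, over any $\ell$ consecutive steps, has exactly the law of a random walk. With the same costs, the walk has a solution of order one, while the periodic motion has a solution close to zero. We hide infinitely many such motions in one chain, so that each is mistaken for a random walk at some sample size.

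Section 2 formulates the problem, states the criterion, and discusses earlier work. Section 3 treats the residuals. Sections 4 and 5 prove the sufficiency and the necessity of the criterion, respectively.

Our notation is as follows. For functions of the state, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\xi)$, where $\xi$ is the invariant distribution. We use the same symbols in other Hilbert spaces, and $\|\cdot\|$ also denotes the operator norm. The adjoint, nullspace, and range of $M$ are $M^*$, $\mathbf N(M)$, and $\mathbf R(M)$, and $x\otimes y$ is the operator $z\mapsto\langle y,z\rangle x$. The total variation distance $\|\cdot\|_{TV}$ is the supremum over events of the difference of probabilities. The pseudometric

$$d(u,v)=\inf_{a\in\Re}\int\min\{1,|u-v-a|\}\,d\xi$$

describes convergence in measure up to additive constants. We write "w.p.1" for "with probability 1."

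## 2. Singular Bellman equations and their simulation

### 2.1. *The deterministic problem*

Let $S$ be a standard Borel space. A *problem* consists of a transition kernel $P$ on $S$, an invariant probability distribution $\xi$, and a measurable transition cost $c(s,s')$. We put

$$g(s)=\int c(s,s')P(s,ds'),\qquad \eta=\int g\,d\xi,\qquad L=I-P.$$

All problems in this paper satisfy the following condition.

**Assumption 1.** *The cost $c$ is bounded, and Eq. (1) has a solution in $L^2(\xi)$.*

We denote by $h^*$ the solution of minimum norm, so that $h^*\perp\mathbf N(L)$. A problem is *ergodic* if $\mathbf N(L)$ consists of the constants, and it has *closed range* if $\mathbf R(L)$ is closed. It is *irreducible* if $\xi$ is absolutely continuous with respect to $K(s,\cdot)=\sum_{t\ge1}2^{-t}P^t(s,\cdot)$ for $\xi$-almost all $s$. Positive Harris chains are irreducible in this sense [MT09].

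We will use three standard facts. First, let $X\sim\xi$ and $Y\sim P(X,\cdot)$, and define the Dirichlet form $\mathcal E(u)=\frac12\mathbf E[(u(X)-u(Y))^2]$. Invariance and Jensen's inequality give

$$\langle u,Lu\rangle=\mathcal E(u),\qquad \|Lu\|^2\le2\mathcal E(u)\le4\|u\|^2. \tag{3}$$

Second, the Cesàro and Abel means of a Hilbert space contraction converge strongly to the orthogonal projection on its fixed points [Kre85]. Hence

$$\frac1j\sum_{t=1}^jP^th^*\to0\quad(j\to\infty),\qquad \beta(\beta I+L)^{-1}h^*\to0\quad(\beta\downarrow0). \tag{4}$$

Third, if $Z_t$ are bounded i.i.d. elements of a separable Hilbert space, then

$$\Big\|\frac1k\sum_{t=1}^kZ_t-\mathbf E Z_1\Big\|=O(k^{-2/5}),\qquad w.p.1. \tag{5}$$

Indeed, $\sum_t t^{-3/5}(Z_t-\mathbf EZ_1)$ is an $L^2$-bounded martingale, and Kronecker's lemma applies. With the Hilbert–Schmidt norm, this also covers averages of rank-one operators.

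### 2.2. *Simulation plans*

A *plan* is a deterministic sequence $T_1,T_2,\dots$ of finite rooted trees, each with at least one edge.

**Assumption 2.** *The $k$th run assigns a state to each vertex of $T_k$. The root state is drawn from $\xi$. The children of a vertex with state $s$ receive conditionally independent states from $P(s,\cdot)$. All states and all edge costs are observed, and different runs are independent.*

This assumption is also in force throughout. A *method* produces a function $\hat h_k$ on $S$ from the first $k$ runs and from auxiliary random numbers. We require only that $\hat h_k(s)$ be jointly measurable in these inputs and $s$.

We call a plan *rich* if the depths of its trees are unbounded, or if infinitely many trees have a vertex with at least two children. Otherwise we call it *short*. For a short plan there are $k_0,\ell\ge1$ such that every $T_k$ with $k>k_0$ is a path from the root with at most $\ell$ edges.

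**Example 1** (Multistep Temporal Differences). Independent transitions, or independent trajectory segments of a fixed length, form a short plan.

**Example 2** (Rollouts and Double Sampling). Trajectories whose lengths increase to infinity, however slowly, form a rich plan. The same is true if two successors of one state are drawn in infinitely many runs, however sparse these runs are.

We say that a method *solves a problem in measure* if $d(\hat h_k,H)\to0$ in probability for some solution $H$, which may be random. The following is our main result.

**Proposition 1** (Solvability Criterion). *For a given space $S$ and a given plan, the following are equivalent under Assumptions 1 and 2.*

*(i) The plan is rich or $S$ is countable.*

*(ii) Some method satisfies $\|\hat h_k-h^*\|\to0$ w.p.1 for every problem.*

*(iii) Some method solves in measure every ergodic problem that has $|c|\le1$ and a solution with $|h|\le2$.*

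*(iv) Some method solves in measure every problem with closed range that has $|c|\le1$ and a solution with $|h|\le2$.*

*(v) Some method satisfies $\inf_a\int|\hat h_k-h^*-a|\,d\xi\to0$ in probability for every irreducible problem that has $|c|\le1$ and a bounded solution.*

Clearly (ii) implies (iii)–(v). Propositions 4 and 5 will show that (i) implies (ii). Propositions 6 and 7 will show that each of (iii)–(v) implies (i).

### 2.3. *Relation to earlier work*

Statement (ii) is universal consistency, in the sense introduced for regression by Stone [Sto77]. For discounted problems, Berthier, Kobeissi, and Bach [BKB22] prove convergence of regularized temporal difference learning with universal kernels. The average cost theory of Tsitsiklis and Van Roy [TV99] concerns a fixed set of features, and its error bounds depend on the mixing of the chain. Douc et al. [DJLV22] estimate solutions of Eq. (1) from coupled chains that are run until they meet.

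The closest lower bound is due to Mou, Pananjady, and Wainwright [MPW20]; see also [AJS23]. They show that with independent transitions, no estimator can avoid the amplification of approximation error that occurs near singularity. Their hard problem changes with the sample size, so their bound does not exclude convergence on each fixed problem. The same distinction separates our result from the impossibility of locally uniform inference in ill-posed problems [GR26].

Double sampling is due to Baird [Bai95]. Without it, the Bellman residual cannot be identified when states are aliased ([SB18], Section 11.6). Here there is no aliasing, and the law of one observed transition determines Eq. (1).

We borrow three techniques. The use of the Dirichlet form comes from Ollivier [Oll18] and Liu and Olshevsky [LO21]. The latter bound the Dirichlet distance to a projected fixed point, which need not exist in our setting. Hiding structure through random labels and the birthday bound is used, for example, in [MPW20]. Defeating a method at successive sample sizes is a standard way to disprove universal consistency; see Adams and Nobel [AN98].

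## 3. Convergence of residuals

Let $\mathcal H$ be a separable Hilbert space, and let $\phi:S\to\mathcal H$ be measurable with $\|\phi(s)\|\le1$. Define $\Phi:\mathcal H\to L^2(\xi)$ by $(\Phi x)(s)=\langle x,\phi(s)\rangle$, so that $\|\Phi\|\le1$.

We call $\phi$ *universal* if $\mathbf R(\Phi)$ is dense in $L^2(\xi)$ for every $\xi$. An example is $\phi(s)=(2^{-i}1_{U_i}(s))_{i\ge1}$, where the sets $U_i$ form a countable algebra that generates the Borel sets.

We take one edge at the root of each run. This gives i.i.d. transitions $(X_t,Y_t)$ with costs $C_t$. Let $\eta_k$ and $\bar\phi_k$ be the averages of $C_t$ and $\phi(X_t)$ over $t\le k$, and let

$$A_k=\frac1k\sum_{t=1}^k\phi(X_t)\otimes\big(\phi(X_t)-\phi(Y_t)\big),\qquad b_k=\frac1k\sum_{t=1}^k(C_t-\eta_k)\phi(X_t).$$

These estimate $A=\Phi^*L\Phi$ and $b=\Phi^*Lh^*$. The system $Ax=b$ may have no solution in $\mathcal H$.

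**Proposition 2** (Convergence of Residuals). *Let $\{x_k\}$ be generated by iteration (2) from any initial point, with $\gamma\in(0,1/2]$ and $\delta_k=k^{-1/4}$. Let $\hat h_k=\Phi x_k-\langle x_k,\bar\phi_k\rangle$. Then w.p.1 we have $\int\hat h_k\,d\xi\to0$ and*

$$\limsup_{k\to\infty}\|L\hat h_k-(g-\eta)\|^2\le\limsup_{k\to\infty}2\mathcal E(\hat h_k-h^*)\le4\inf_x\|\Phi x-h^*\|^2. \tag{6}$$

*In particular, if $\phi$ is universal, the residual converges to zero w.p.1 for every problem.*

*Proof.* By Eq. (3), $\|Ax\|^2\le\|L\Phi x\|^2\le2\langle x,Ax\rangle$. It follows that $\|I-tA\|\le1$ for $t\in[0,1]$. Since $\gamma/(1-\gamma\delta_k)\le1$, we have

$$\|(1-\gamma\delta_k)I-\gamma A\|\le1-\gamma\delta_k,\qquad \|(\delta_kI+A)^{-1}\|\le1/\delta_k. \tag{7}$$

Let $y_k=(\delta_kI+A)^{-1}b$ and $e_k=\Phi y_k-h^*$, so that $\delta_ky_k+\Phi^*Le_k=0$. Fix $x\in\mathcal H$ and put $f=\Phi x-h^*$. Taking the inner product with $y_k-x$, we obtain

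$$\mathcal E(e_k)+\delta_k\|y_k\|^2=\langle f,Le_k\rangle+\delta_k\langle x,y_k\rangle\le\|f\|^2+\tfrac14\|Le_k\|^2+\tfrac{\delta_k}2\big(\|x\|^2+\|y_k\|^2\big).$$

By Eq. (3), this implies

$$\mathcal E(e_k)+\delta_k\|y_k\|^2\le2\|\Phi x-h^*\|^2+\delta_k\|x\|^2. \tag{8}$$

Thus $\limsup_k\mathcal E(e_k)\le2\inf_x\|\Phi x-h^*\|^2$. The choice $x=0$ also gives $\|y_k\|=O(k^{1/8})$.

We now show that $x_k-y_k\to0$. The identity $(\delta_{k+1}I+A)(y_{k+1}-y_k)=(\delta_k-\delta_{k+1})y_k$ gives $\|y_{k+1}-y_k\|=O(k^{-7/8})$. Moreover,

$$x_{k+1}-y_k=\big((1-\gamma\delta_k)I-\gamma A_k\big)(x_k-y_k)-\gamma\big((A_k-A)y_k-(b_k-b)\big).$$

By Eq. (5), $\|A_k-A\|+\|b_k-b\|=O(k^{-2/5})$ w.p.1, so the last term is $O(k^{-11/40})=o(\delta_k)$. Using Eq. (7), we obtain for large $k$

$$\|x_{k+1}-y_{k+1}\|\le(1-\gamma\delta_k/2)\|x_k-y_k\|+o(\delta_k).$$

Since $\sum_k\delta_k=\infty$, we have $x_k-y_k\to0$. The seminorm $\mathcal E^{1/2}$ is continuous and vanishes on constants, so Eq. (6) follows. Finally, $\int\hat h_k\,d\xi=\langle x_k,\mathbf E\phi(X_1)-\bar\phi_k\rangle=O(k^{1/8-2/5})$. □

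Under additional conditions on the chain, this gives some information about the iterates.

**Proposition 3** (Partial Convergence of Iterates). *Let $\phi$ be universal, and let $\hat h_k$ be as in Prop. 2. The following hold w.p.1.*

*(a) If the problem has closed range, the $L^2$ distance from $\hat h_k$ to the solution set tends to zero.*

*(b) If the problem is ergodic and has closed range, then $\|\hat h_k-h^*\|\to0$.*

*(c) If the problem is irreducible, then $d(\hat h_k,h^*)\to0$.*

*Proof.* If $\mathbf R(L)$ is closed, the distance from $u$ to $\mathbf N(L)$ is at most a constant times $\|Lu\|$. This proves (a), and (b) follows because $\int\hat h_k\,d\xi\to0$.

For (c), let $u_k=\hat h_k-h^*$. By stationarity and the triangle inequality,

$$\iint|u_k(s)-u_k(s')|\,K(s,ds')\xi(ds)\le\sum_{t\ge1}2^{-t}t\sqrt{2\mathcal E(u_k)}\to0.$$

The measure $\xi\times\xi$ is absolutely continuous with respect to $K(s,ds')\xi(ds)$. Hence $u_k(s)-u_k(s')\to0$ in $\xi\times\xi$-measure, and

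$$d(u_k,0)\le\iint\min\{1,|u_k(s)-u_k(s')|\}\,\xi(ds)\xi(ds')\to0.\qquad\square$$

## 4. Convergence of iterates under rich plans

In this section $\phi$ is universal. Both of our methods approximate $h^*$ through one of the averages in Eq. (4). Neither needs to know how fast these averages converge, or how well the features approximate them.

### 4.1. *Double sampling*

Two successors of one state allow us to estimate the residual of a discounted equation. We can then move the discount factor toward 1 only when the data certify that it is safe to do so.

**Proposition 4** (Convergence with Double Sampling). *If infinitely many trees have a vertex with at least two children, or if $S$ is countable, then some method satisfies $\|\hat h_k-h^*\|\to0$ w.p.1 for every problem.*

*Proof.* Suppose first that infinitely many trees branch. Every vertex has distribution $\xi$. We can therefore extract i.i.d. triples $(X,Y^1,Y^2)$, with costs $C^1,C^2$, where $X\sim\xi$ and $Y^1,Y^2$ are conditionally independent successors of $X$. For $\beta\in(0,1]$ and $x\in\mathcal H$, put

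$$V^i=\big(\phi(X),\phi(Y^i),C^i,1\big),\qquad \zeta=\big((1+\beta)x,-x,-1,\eta\big).$$

By conditional independence,

$$J(\beta,x):=\|(\beta I+L)\Phi x-(g-\eta)\|^2=\mathbf E\big[\langle\zeta,V^1\rangle\langle\zeta,V^2\rangle\big].$$

Let $J_m$ be the corresponding average over the first $m$ triples, with $\eta$ replaced by the average of $C^1$. We apply Eq. (5) to $V^1\otimes V^2$ and to $C^1$. It shows that $|J_m-J|=O(m^{-1/5})$ w.p.1, uniformly over $\beta\le1$ and $\|x\|\le m^{1/10}$. Thus this error is eventually at most $m^{-1/6}$.

Let $\{x^i\}$ be a dense sequence in $\mathcal H$. Given $m$ triples, we accept a pair $i,j\le m$ if

$$\|x^i\|\le m^{1/10},\qquad J_m(1/j,x^i)+m^{-1/6}\le j^{-4}.$$

The output is $\Phi x^i$ for the accepted pair with the largest $j$, with ties broken by the smallest $i$. It is 0 if no pair is accepted.

Let $h_\beta=(\beta I+L)^{-1}(g-\eta)=h^*-\beta(\beta I+L)^{-1}h^*$. For large $m$, every accepted pair has $J(1/j,x^i)\le j^{-4}$. Since $\|(\beta I+L)^{-1}\|\le1/\beta$, such a pair satisfies

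$$\|\Phi x^i-h_{1/j}\|\le1/j.$$

By density, for each $j$ there is an $i$ with $J(1/j,x^i)<j^{-4}$, and this pair is accepted for all large $m$. Hence the selected $j$ tends to infinity, and the outputs converge to $h^*$ by Eq. (4).

Now let $S$ be countable. Split the transitions $(X_t,Y_t)$ into two streams according to the parity of $t$. For each $s$ with $\xi(\{s\})>0$, the successors of $s$ in the second stream form an infinite i.i.d. sequence. These sequences are independent of each other and of the first stream. To each transition of the first stream we attach the first unused successor of the same state in the second. This gives i.i.d. triples as above. Each is completed in finite time w.p.1, so the preceding method applies. □

### 4.2. *Trajectories of unbounded length*

**Proposition 5** (Convergence with Long Rollouts). *If the depths of the trees are unbounded, then some method satisfies $\|\hat h_k-h^*\|\to0$ w.p.1 for every problem.*

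*Proof.* Choose successive disjoint batches of runs, the $j$th consisting of $j^8$ trees of depth at least $j$. From each tree of this batch take a path $X_0,\dots,X_j$ with costs $C_0,\dots,C_{j-1}$. Let $R=\sum_{t<j}(1-t/j)(C_t-\eta)$. Then $\mathbf E[R\mid X_0]=f_j(X_0)$, where

$$f_j=\sum_{t<j}(1-t/j)P^tLh^*=h^*-\frac1j\sum_{t=1}^jP^th^*.$$

By Eq. (4), $f_j\to h^*$.

Let $G=\Phi^*\Phi$ and $v_j=\Phi^*f_j$. Let $\hat G_j$ and $\hat v_j$ be the batch averages of $\phi(X_0)\otimes\phi(X_0)$ and $R\phi(X_0)$, with $\eta$ replaced by the batch average of $C_0$. Since the costs are bounded,

$$\mathbf E\|\hat G_j-G\|=O(j^{-4}),\qquad \mathbf E\|\hat v_j-v_j\|=O(j^{-3}).$$

After batch $j$ we output $\Phi(j^{-1}I+\hat G_j)^{-1}\hat v_j$. Put $\Gamma_j=\Phi(j^{-1}I+G)^{-1}\Phi^*$. By the resolvent identity, the distance from the output to $\Gamma_jf_j$ is at most

$$j\|\hat v_j-v_j\|+j^2\|\hat G_j-G\|\,\|v_j\|.$$

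This has expectation $O(j^{-2})$, so it tends to zero w.p.1. The operators $\Gamma_j=\Phi\Phi^*(j^{-1}I+\Phi\Phi^*)^{-1}$ have norm at most 1, and they converge strongly to $I$ because $\Phi^*$ is injective. Hence $\Gamma_jf_j\to h^*$. □

## 5. Divergence under short plans

We now fix a short plan, with $k_0$ and $\ell$ as in Section 2.2. We write $n(k)$ for the total number of vertices of $T_1,\dots,T_k$. The law of the first $k$ runs under a problem $\mathcal P$ is denoted by $M_k(\mathcal P)$.

In each problem below we specify a bounded function $h$, and we take $c(s,s')$ to be $h(s)-h(s')$ truncated to $[-1,1]$. The truncation will have no effect on transitions that can occur. Consequently $\eta=0$, and $h$ solves Eq. (1).

### 5.1. *A periodic motion that imitates a random walk*

Let $q\ge4\ell$ be even, and let $\varepsilon\in(0,1)$ be rational. Let $\rho$ be the distribution with masses $\varepsilon/2,\,1-\varepsilon,\,\varepsilon/2$ at $-1,0,1$. By the *walk* we mean the random walk on $\mathbb Z_q$ with increments drawn from $\rho$. Put

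$$\varphi(\theta)=\max\{0,-\cos(2\pi\theta/q)\},\qquad\theta\in\Re/q\mathbb Z.$$

We have $|\varphi(\theta)-\varphi(\theta+q/2)|\ge\cos^2(2\pi\theta/q)$. Pairing $\theta$ with $\theta+q/2$ therefore gives

$$\frac1q\sum_{\theta\in\mathbb Z_q}\min\{1,|\varphi(\theta)-a|\}\ge\frac14,\qquad\forall\,a\in\Re. \tag{9}$$

We attach to the position $\theta$ a *register* $r\in\{-1,0,1\}^\ell$. Let $\mu$ be the law of $z=(\theta,r)$ under which $\theta$ is uniform and $r$ is independent of $\theta$ with law $\rho^\ell$. Define

$$\tau z=(\theta+r_1,\;r_2,\dots,r_\ell,-r_1),\qquad u(z)=\varphi(\theta)-\varphi\Big(\theta+\frac12\sum_{i=1}^\ell r_i\Big).$$

**Lemma 1.**

*(a) The map $\tau$ preserves $\mu$, and $\tau^{2\ell}$ is the identity.*

*(b) If $r\sim\rho^\ell$, the first $\ell$ increments of the position under $\tau$ are i.i.d. with law $\rho$.*

*(c) We have $u(z)-u(\tau z)=\varphi(\theta)-\varphi(\theta+r_1)$.*

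*(d) We have $|u|\le\pi\ell/q$, and $u(z)=0$ when $\theta=0$.*

*Proof.* The register map preserves $\rho^\ell$ because $\rho$ is symmetric, and $\theta+r_1$ is uniform given $r$. Also $\tau^\ell z=(\theta+\sum_ir_i,-r)$, which proves (a). The first $\ell$ increments are $r_1,\dots,r_\ell$, which proves (b).

Under $\tau$, the position increases by $r_1$ and the sum of the register decreases by $2r_1$. Thus $\theta+\frac12\sum_ir_i$ is invariant, which proves (c). Part (d) holds because $\varphi$ has Lipschitz constant $2\pi/q$ and vanishes on $[-q/4,q/4]$. □

By the *register chain* with parameter $\kappa\in[0,1)$ we mean the chain that moves from $z$ to $\tau z$ with probability $1-\kappa$. With probability $\kappa$ it is *refreshed*, that is, redrawn from $\mu$.

Since states are observed exactly, we must conceal the register within the state. Let $p$ be a distribution on a finite set with positive rational masses, and let $N$ be a common denominator of these masses. Divide $[0,1)$ into $N$ equal cells. A *labeling of size $N$* for $p$ is a map $\lambda$ from $[0,1)$ to the finite set that is constant on cells and carries Lebesgue measure to $p$. A *label* of $y$ is a uniform random point of $\lambda^{-1}(y)$.

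**Lemma 2.** *Let $\lambda$ be chosen uniformly among the labelings of size $N$. For fixed $y_1,\dots,y_n$, draw labels independently given $\lambda$. Their joint law, averaged over $\lambda$, is within $n^2/(N\min p)$ in total variation of the uniform law on $[0,1)^n$.*

*Proof.* Under either law, two of the points share a cell with probability at most $\binom n2/(N\min p)$. Both laws are invariant under permutations of the cells, and under both the positions within cells are independent and uniform. Hence the two laws agree when conditioned on the cells being distinct. □

### 5.2. *Ergodic problems and problems with closed range*

**Proposition 6** (Failure of Convergence in Measure). *Let the plan be short, and let $\xi$ be a nonatomic distribution on $S$. Consider the problems with invariant distribution $\xi$ that have $|c|\le1$, $\eta=0$, and a solution with $|h|\le2$.*

*(a) No method solves in measure all such problems that are ergodic.*

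*(b) No method solves in measure all such problems that have closed range.*

The idea is to run infinitely many register chains side by side. The $j$th is invisible at small sample sizes. At a larger sample size $k_j$ it looks like a walk, and a successful method must then include in its output a term $\varphi_j(\theta_j)$. These terms are independent of each other and of order one, so the outputs cannot converge.

*Proof.* Any two standard Borel spaces with nonatomic probability measures are related by a measure-preserving Borel isomorphism ([Kec95], Theorem 17.41). We may therefore take $S=([0,1)^2)^{\mathbb N}$, with $\xi$ the product Lebesgue measure.

*Step 1: The problems.* To coordinate $j$ we assign the objects of Section 5.1, with $q_j=2^{j+3}\ell$ and with parameters $\varepsilon_j,\kappa_j$ to be chosen. We take all $\kappa_j>0$ for part (a), and all $\kappa_j=0$ for part (b).

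Let $\lambda_j$ be a labeling of size $N_j$ for the uniform law on $\mathbb Z_{q_j}$, and let $\tilde\lambda_j$ be a labeling of size $\tilde N_j$ for $\rho_j^\ell$. The coordinate $s_j=(v_j,w_j)$ encodes $z_j=(\theta_j,r^j)=(\lambda_j(v_j),\tilde\lambda_j(w_j))$. The coordinates evolve independently, each in one of three modes, and $h$ is the sum of their contributions.

- *Idle.* The next $s_j$ is uniform. The contribution is 0.
- *Walk.* The position $\theta_j$ takes a step of the walk. The next $v_j$ is a fresh label of the new position, and the next $w_j$ is uniform. The contribution is $\varphi_j(\theta_j)$.
- *Register.* The pair $z_j$ takes a step of the register chain. The next $v_j,w_j$ are fresh labels of its two components. The contribution is $u_j(z_j)$.

Each mode preserves the uniform law. In problem $\mathcal P_j$, for $0\le j\le\infty$, the first $j$ coordinates are in register mode and the others are idle. Problem $\mathcal D_j$ is obtained from $\mathcal P_{j-1}$ by putting coordinate $j$ in walk mode.

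By Lemma 1(d), $|u_j|\le2^{-j-1}$. In every mode, coordinate $j$ contributes at most $2^{-j}$ in absolute value to the cost of a possible transition. Thus the truncation of $c$ has no effect, and $|h|\le3/2$.

In case (a), the law of each finite set of coordinates converges in total variation to the uniform law from every initial state. By density, $P^tf\to\int f\,d\xi$ for all $f\in L^2(\xi)$, so all these problems are ergodic.

In case (b), the transition operator of $\mathcal D_j$ has finite rank, so $\mathbf R(L)$ is closed. The transition operator of $\mathcal P_\infty$ satisfies $P^{2\ell+1}=P$ by Lemma 1(a). The polynomials $1-x$ and $x+\dots+x^{2\ell}$ are coprime and their product annihilates $P$. Hence $\mathbf R(L)=\mathbf N(P+\dots+P^{2\ell})$, which is closed.

In both cases, every solution of $\mathcal D_j$ belongs to the set

$$\mathcal F_j=\{\varphi_j(\theta_j)+F(s_1,\dots,s_{j-1})\mid F\text{ measurable}\}.$$

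To see this, note that if $f=Pf$, then $f$ depends only on the finite-valued variable $(z_1,\dots,z_{j-1},\theta_j)$. Since $f=P^tf$ and the walk forgets its initial position as $t\to\infty$, the function $f$ does not depend on $\theta_j$.

*Step 2: Two comparisons.* Let all the labelings be independent and uniformly random, and write $\Lambda_j=(\lambda_i,\tilde\lambda_i)_{i\le j}$. With $n=n(k)$, we claim that

$$\big\|\mathbf E[M_k(\mathcal D_j)\mid\Lambda_{j-1}]-M_k(\mathcal P_{j-1})\big\|_{TV}\le n\varepsilon_j+\frac{n^2q_j}{N_j}, \tag{10}$$

$$\big\|\mathbf E[M_k(\mathcal P_j)\mid\Lambda_{j-1},\lambda_j]-M_k(\mathcal D_j)\big\|_{TV}\le n\kappa_j+\frac{n^2}{\tilde N_j\min\rho_j^\ell}+2n(k_0)\varepsilon_j. \tag{11}$$

In each comparison we generate the positions and registers of coordinate $j$ first, and their labels afterward. The law of the positions and registers does not depend on the labelings.

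For Eq. (10), the position $\theta_j$ changes along some edge with probability at most $n\varepsilon_j$. Deleting its contribution from the costs therefore changes the law of the data by at most this amount. By Lemma 2, the labels $v_j$ can then be replaced by independent uniform variables, at the price of the second term. The result is $M_k(\mathcal P_{j-1})$.

For Eq. (11), we first suppress the refreshments of coordinate $j$, which changes the law by at most $n\kappa_j$. By Lemma 1(c), its contribution to each edge cost is then $\varphi_j(\theta_j)-\varphi_j(\theta_j')$, as in walk mode. Next, Lemma 2 replaces the labels $w_j$ by uniform variables that are independent of everything else. This gives the second term.

It remains to compare the positions $\theta_j$ in the two modes. In the runs after $k_0$ they have the same law, by Lemma 1(b). In the first $k_0$ runs, each edge increment has law $\rho_j$ in both modes. In each mode, therefore, the position at every vertex equals the uniform position at its root, except with probability at most $n(k_0)\varepsilon_j$. This gives the third term.

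*Step 3: Choice of the parameters.* Suppose that a method solves in measure all problems in the class under consideration. Given the parameters of the earlier stages, including $k_{j-1}$, we make the following choices in order.

1. Choose a rational $\varepsilon_j>0$ with $n(k_{j-1})\varepsilon_j\le2^{-j-2}$. Choose $N_j$ so that the right side of Eq. (10) is at most $2^{-j}$ for $k=k_{j-1}$.

2. There are now finitely many possibilities for $(\Lambda_{j-1},\lambda_j)$, and the method solves $\mathcal D_j$ for each of them. Choose $k_j>k_{j-1}$ so that, for all of them, the event
$$B_j=\Big\{\inf_{f\in\mathcal F_j}d(\hat h_{k_j},f)\ge1/8\Big\}$$
has probability at most $2^{-j}$ under $\mathcal D_j$.

3. Choose $\kappa_j$ and $\tilde N_j$ so that the right side of Eq. (11) is at most $2^{-j}$ for $k=k_j$.

All these parameters are deterministic. For $i>j$, the bounds of stage $i$ also hold at the smaller sample size $k_j$. Averaging does not increase total variation, so

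$$\big\|\mathbf E[M_{k_j}(\mathcal P_i)\mid\Lambda_{j-1},\lambda_j]-M_{k_j}(\mathcal D_j)\big\|_{TV}\le2^{-j}+2\sum_{t>j}2^{-t}=3\cdot2^{-j}. \tag{12}$$

For fixed labelings, we can couple the runs of $\mathcal P_i$ and $\mathcal P_\infty$ so that their first $i$ coordinates agree and their costs differ by at most $2^{-i}$. Hence $M_{k_j}(\mathcal P_i)\to M_{k_j}(\mathcal P_\infty)$ weakly in the product topology. By bounded convergence, the same holds after averaging over labelings. Total variation is lower semicontinuous under weak convergence, so Eq. (12) also holds for $i=\infty$.

*Step 4: Divergence.* The event $B_j$ depends on the labelings only through $\lambda_j$. By Eq. (12), its probability under $\mathcal P_\infty$, averaged over the labelings, is at most $4\cdot2^{-j}$. We can therefore fix labelings for which $\sum_j\mathbf P(B_j)<\infty$. For this problem, w.p.1 only finitely many $B_j$ occur.

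Let $H$ be any measurable function. It is a $d$-limit of functions $H_i$ of the first $i$ coordinates. For $j>i$, conditioning on $s_1,\dots,s_{j-1}$ and applying Eq. (9) gives $d(f,H_i)\ge1/4$ for all $f\in\mathcal F_j$. It follows that w.p.1,

$$\liminf_{j\to\infty}d(\hat h_{k_j},H)\ge\tfrac14-\tfrac18=\tfrac18\qquad\text{for every measurable }H.$$

Thus the method does not solve $\mathcal P_\infty$ in measure, a contradiction. □

Part (b) should be compared with Prop. 3(a). For problems with closed range, the iterates of (2) approach the solution set. Yet under a short plan, no procedure can always turn them into a sequence that converges to a solution, even if it reuses all the data.

### 5.3. *Irreducible problems*

For irreducible problems, Prop. 3(c) gives convergence in measure. We now show that no method can improve this to convergence in $L^1$, even when the chain has a known regeneration state. Here the solutions are bounded, but the method is not given a bound.

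**Proposition 7** (Failure of Convergence in Mean). *Let the plan be short, let $S$ be uncountable, and fix $o\in S$. Consider the irreducible problems in which $o$ is reached w.p.1 from every state, $|c|\le1$, and there is a bounded solution. No method satisfies $\inf_a\int|\hat h_k-h^*-a|\,d\xi\to0$ in probability for all of them.*

*Proof.* By a Borel isomorphism, we may take $S=\{o\}\cup(\mathbb N\times\mathbb Z\times[0,1))$. We will choose weights $\omega_j\le2^{-j}$ and even integers $q_j\ge2\pi\ell/\omega_j$. Let

$$S_j=\{j\}\times\{0,\dots,q_j-1\}\times[0,1).$$

To $S_j$ we assign the objects of Section 5.1, with $\varepsilon=1/2$ and $\kappa_j>0$. A state $(j,\theta,w)$ has position $\theta$ and register $\tilde\lambda_j(w)$, where $\tilde\lambda_j$ is a labeling of size $\tilde N_j$ for $\rho^\ell$. The labelings are independent and uniformly random.

Each set $S_j$ is absent, in walk mode, or in register mode. From $o$, the chain enters each present $S_j$ with probability $\omega_j/(2q_j)$, at position 0 and with $w$ uniform. Otherwise it stays at $o$. Within $S_j$ it tosses a fair coin.

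- On heads, it takes a step of the walk or of the register chain, according to the mode.
- On tails, it goes to $o$ if $\theta=0$. Otherwise it keeps its position and, in register mode, its register.

After each step within $S_j$, the coordinate $w$ is redrawn. It is uniform in walk mode, and it is a fresh label of the register in register mode. All remaining states lead directly to $o$.

Let $\nu$ be the measure with mass 1 at $o$ and with mass $\omega_j$ spread uniformly over each present $S_j$. A step on heads preserves the uniform law on $S_j$. The flow from $S_j$ to $o$ is $\omega_j/(2q_j)$, and it is replaced by an equal flow with the same distribution. Hence $\nu$ is invariant, and its normalization $\xi$ satisfies $\nu/2\le\xi\le\nu$.

In either mode, the finite chain underlying $S_j$ can reach all of its states and can exit to $o$. The problem is therefore irreducible, and $o$ is reached w.p.1.

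On $S_j$, let $h=\varphi_j(\theta)/\omega_j$ in walk mode and $h=u_j(z)/\omega_j$ in register mode. Let $h=0$ elsewhere. By the choice of $q_j$, we have $|h|\le1/2$ on the sets in register mode, and every possible transition has cost at most 1 in absolute value. By Lemma 1(d), entries and exits have zero cost in both modes.

In $\mathcal P_j$, the first $j$ sets are in register mode and the others are absent. Problem $\mathcal D_j$ is obtained from $\mathcal P_j$ by putting $S_j$ in walk mode. With $n=n(k)$, we have

$$\|M_k(\mathcal P_\infty)-M_k(\mathcal P_j)\|_{TV}\le n\sum_{i>j}\omega_i, \tag{13}$$

$$\big\|\mathbf E[M_k(\mathcal P_j)\mid\tilde\lambda_1,\dots,\tilde\lambda_{j-1}]-M_k(\mathcal D_j)\big\|_{TV}\le n\kappa_j+\frac{n^24^\ell}{\tilde N_j}+n(k_0)\omega_j. \tag{14}$$

Equation (13) holds because the root laws, and the transition laws from $o$, differ by at most $\sum_{i>j}\omega_i$. The transitions and costs from $S_1,\dots,S_j$ are identical.

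The first two terms of Eq. (14) arise as in Eq. (11), by suppressing the refreshments in $S_j$ and replacing its labels by uniform variables. The costs within $S_j$ are then the same function of the positions in both modes. In a run after $k_0$, each sojourn in $S_j$ begins with a register that has law $\rho^\ell$ and is independent of the initial position and of the past. The sojourn uses at most $\ell$ entries of this register, in order, so its increments are those of the walk. For the first $k_0$ runs, the two laws agree on the event that $S_j$ is not visited, and this event fails with probability at most $n(k_0)\omega_j$. This proves Eq. (14).

Suppose that a method succeeds on the whole class. Given $k_{j-1}$, let $\omega_j=2^{-j}/n(k_{j-1})$ and choose $q_j$. Next choose $k_j>k_{j-1}$ so that the event

$$B_j=\Big\{\inf_a\int_{S_j}\big|\hat h_{k_j}-\varphi_j/\omega_j-a\big|\,d\nu\ge1/8\Big\}$$

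has probability at most $2^{-j}$ under each of the finitely many possible problems $\mathcal D_j$. Finally, choose $\kappa_j>0$ and $\tilde N_j$ so that the first two terms in Eq. (14) sum to at most $2^{-j}$ for $k=k_j$.

By Eqs. (13) and (14), the probability of $B_j$ under $\mathcal P_\infty$, averaged over the labelings, is at most $4\cdot2^{-j}$. We can again fix labelings for which only finitely many $B_j$ occur w.p.1. When $B_j$ does not occur, Eq. (9) and the bound $|h|\le1/2$ give, for every $a$,

$$\int|\hat h_{k_j}-h-a|\,d\xi\ge\frac12\int_{S_j}|\hat h_{k_j}-h-a|\,d\nu\ge\frac12\Big(\frac14-\frac18-\frac{\omega_j}2\Big).$$

The right side tends to $1/16$. Since $h-h^*$ is constant, the method fails on $\mathcal P_\infty$, a contradiction. □

This completes the proof of Prop. 1.

## 6. Concluding remarks

We have determined which plans of independent stationary runs allow every consistent equation (1) with bounded costs to be solved. The residual can be driven to zero under any plan. On an uncountable state space, recovering a solution requires runs of unbounded length or infinitely many branchings, and either one suffices. The gap between residuals and iterates, which can be repaired in fixed dimension [WB13, WB14], is thus a limitation of the data under short plans. Table 1 collects the results for these plans.

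**Table 1.** *Short plans on an uncountable state space, under Assumptions 1 and 2*

| Class of problems | Iteration (2) with universal features achieves | No method achieves on the whole class | References |
|---|---|---|---|
| Ergodic | Residual $\to0$ | Convergence in measure up to constants | Props. 2, 6(a) |
| Closed range | Distance to the solution set $\to0$ | Convergence in measure to some solution | Props. 3(a), 6(b) |
| Irreducible | Convergence in measure up to constants | Convergence in $L^1$ up to constants | Props. 3(c), 7 |
| Ergodic with closed range | Convergence to $h^*$ in $L^2$ | (No obstruction) | Prop. 3(b) |

Our analysis does not cover a single infinite trajectory, or runs started from a distribution that is not invariant. The methods of Section 4 establish solvability, and we make no claim about their computational efficiency.

## REFERENCES

[AJS23] Amortila, P., Jiang, N., and Szepesvári, C., The optimal approximation factors in misspecified off-policy value function estimation. *Proc. ICML*, 2023. arXiv:2307.13332.

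[AN98] Adams, T. M. and Nobel, A. B., On density estimation from ergodic processes. *Annals of Probability*, 26:794–804, 1998.

[Bai95] Baird, L., Residual algorithms: Reinforcement learning with function approximation. *Proc. ICML*, 1995.

[BKB22] Berthier, E., Kobeissi, Z., and Bach, F., A non-asymptotic analysis of non-parametric temporal-difference learning. arXiv:2205.11831, 2022.

[DJLV22] Douc, R., Jacob, P. E., Lee, A., and Vats, D., Solving the Poisson equation using coupled Markov chains. arXiv:2206.05691, 2022.

[GR26] Graham, E. and Rotnitzky, A., On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350, 2026.

[Kec95] Kechris, A. S., *Classical Descriptive Set Theory*. Springer, New York, 1995.

[Kre85] Krengel, U., *Ergodic Theorems*. De Gruyter, Berlin, 1985.

[LO21] Liu, R. and Olshevsky, A., Temporal difference learning as gradient splitting. *Proc. ICML*, 2021. arXiv:2010.14657.

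[MPW20] Mou, W., Pananjady, A., and Wainwright, M. J., Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.

[MT09] Meyn, S. and Tweedie, R. L., *Markov Chains and Stochastic Stability*, 2nd edition. Cambridge University Press, 2009.

[Oll18] Ollivier, Y., Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

[SB18] Sutton, R. S. and Barto, A. G., *Reinforcement Learning: An Introduction*, 2nd edition. MIT Press, 2018.

[Sto77] Stone, C. J., Consistent nonparametric regression. *Annals of Statistics*, 5:595–620, 1977.

[TV99] Tsitsiklis, J. N. and Van Roy, B., Average cost temporal-difference learning. *Automatica*, 35:1799–1808, 1999.

[WB13] Wang, M. and Bertsekas, D. P., On the convergence of simulation-based iterative methods for solving singular linear systems. *Stochastic Systems*, 3:38–95, 2013.

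[WB14] Wang, M. and Bertsekas, D. P., Stabilization of stochastic iterative methods for singular and nearly singular linear systems. *Mathematics of Operations Research*, 39:1–30, 2014.
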